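# On Intersections of Second-Order Feasibility Cones: An Exponential Lower Bound for Accurate Semidefinite Relaxations with Three Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic functions that are nonnegative on one regular second-order feasibility cone have a small exact semidefinite description. We show that this fails for intersections. Our main example is an explicit intersection of three well-conditioned cones, whose cross-section is cut out by three concentric ellipsoids in $\mathbb R^{3n}$. For large $n$ and $\varepsilon\le n^{-C}$, where $C$ is an absolute constant, the smallest semidefinite lift approximating its cone of nonnegative quadratics within $\varepsilon$ has size $(1/\varepsilon)^{\Theta(n)}$. At such accuracies, therefore, every objective-independent semidefinite relaxation of this trust region problem has exponential size, although the problem is solvable in polynomial time. For two concentric ellipsoids in $\mathbb R^{2n}$, $n\ge6$, we give an example with no exact lift of any size. For large $n$ and $\varepsilon\le n^{-C}$, we also obtain size $(1/\varepsilon)^{\Theta(n)}$ for quartics, and at least $(1/\varepsilon)^{\Omega(\sqrt n)}$ for cubics, that are nonnegative on one ellipsoid in $\mathbb R^n$.

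## 1 Introduction and Main Results

We write $\mathbb S^N_+$ for the cone of positive semidefinite matrices of order $N$, and $\mathbb B^n$ and $S^{n-1}$ for the unit ball and sphere of $\mathbb R^n$. Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. A cone has a *lift of size $N$* if it is a linear image of $\mathcal L\cap\mathbb S^N_+$ for some linear subspace $\mathcal L$. Linear and second-order cone constraints are included, as diagonal blocks.

A second-order feasibility cone is a set $\mathcal F=\{y:\|My\|\le g^Ty\}$. It is *regular* if it has interior points and contains no line. Belloni and Freund [2] showed that a regular $\mathcal F$ is a cone over an ellipsoid and that its dual has an explicit description of the same form. They used this description to solve a problem of trust region type, with doubly logarithmic dependence on the accuracy.

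For one cone, then, a small dual representation and a fast algorithm come together. Fast algorithms extend much further. Building on Barvinok [1], Bienstock [4] showed that any quadratic, convex or not, can be minimized over a fixed number of ellipsoids in time polynomial in the input size and $\ln(1/\varepsilon)$. Here $\varepsilon$ bounds both infeasibility and suboptimality. We ask whether small representations extend as well.

We pass from a cone to a cross-section $\Omega$, which is a convex body. For $0\le\varepsilon<1$ define the convex cone

$$\mathcal N_d(\Omega,\varepsilon):=\{p:\ \deg p\le d,\ \ \min_\Omega p\ge\varepsilon\max_\Omega p\}.$$

Let $\mathrm{xc}_d(\Omega,\varepsilon)$ be the least size of a lift of any cone $\mathcal C$ with

$$\mathcal N_d(\Omega,\varepsilon)\subseteq\mathcal C\subseteq\mathcal N_d(\Omega,0).$$

This quantity is invariant under affine changes of coordinates. When $\Omega$ is an ellipsoid in $\mathbb R^n$, the cone $\mathcal N_1(\Omega,0)$ is the dual cone of [2], and the S-lemma gives $\mathrm{xc}_2(\Omega,0)\le n+2$; see [21].

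Our examples are the intersections of $k$ concentric ellipsoids

$$\Omega_{k,n}:=\{x=(x_1,\dots,x_k)\in(\mathbb R^n)^k:\ \|x\|^2+\|x_i\|^2\le k+1,\ i=1,\dots,k\}.$$

**Theorem 1** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le n^{-C}$,*

$$(1/\varepsilon)^{cn}\ \le\ \mathrm{xc}_2(\Omega_{3,n},\varepsilon)\ \le\ (C/\varepsilon)^{3n}.$$

*The same bounds hold for $\mathbb B^n\times\mathbb B^n\times\mathbb B^n$.*

The upper bound comes from testing nonnegativity on a grid. Up to the constant in the exponent, no semidefinite formulation improves on the grid.

Exact representations already fail for two cones.

**Theorem 2** *For $n\ge6$, neither $\mathcal N_2(\Omega_{2,n},0)$ nor $\mathcal N_2(\mathbb B^n\times\mathbb B^n,0)$ has a lift of any size.*

For a single cone, the proof of Theorem 1 shows that small representations stop at degree two.

**Corollary 1** *There are absolute constants $c,C,n_0>0$, and constants $C_d$, such that the following hold for $n\ge n_0$, $0<\varepsilon\le n^{-C}$ and every ellipsoid $\Omega\subset\mathbb R^n$:*

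*(i) $(1/\varepsilon)^{cn}\le\mathrm{xc}_d(\Omega,\varepsilon)\le(C_d/\varepsilon)^n$ for every $d\ge4$;*

*(ii) $\mathrm{xc}_3(\Omega,\varepsilon)\ge(1/\varepsilon)^{c\sqrt n}$;*

*(iii) if a cone of nonnegative quartic forms on $\mathbb R^n$ contains every quartic form whose values on $S^{n-1}$ lie in $[\varepsilon,1]$, then each of its lifts has size at least $(1/\varepsilon)^{cn}$.*

**Remark 1 Geometry of the example.** The set $\Omega_{3,n}$ is a cross-section of the intersection of the three regular cones $\{(x,\theta):(\|x\|^2+\|x_i\|^2)^{1/2}\le2\theta\}$. By the formulas in [2], each has width $\sqrt{2/3}$ and its dual has width $1/\sqrt5$. The lower bound is therefore not caused by thin cones.

**Remark 2 Semidefinite relaxations.** Let $Z$ be an affine image of an affine slice of $\mathbb S^N_+$ that contains $(x,xx^T)$ for every $x\in\Omega$. Regard quadratics $p$ as affine functions on $Z$, and suppose that always

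$$\inf_Zp\ge\min_\Omega p-\varepsilon(\max_\Omega p-\min_\Omega p).$$

The functions nonnegative on $Z$ then form a cone between $\mathcal N_2(\Omega,\varepsilon)$ and $\mathcal N_2(\Omega,0)$. Conic duality, applied in the smallest face of $\mathbb S^N_+$ containing the slice, gives this cone a lift of size at most $N+1$. So Theorem 1 applies to every relaxation of this kind, with any auxiliary variables and any real coefficients. It does not apply to formulations whose constraints depend on the objective.

Ben-Tal and Nemirovski [3] approximated the $n$-dimensional second-order cone by polyhedral lifts of size $O(n\ln(1/\varepsilon))$. Theorem 1 rules out a semidefinite analogue for general convex semialgebraic sets, even in a sufficiently large fixed dimension. Burer and Anstreicher [6] strengthened the standard relaxation for two ellipsoids. Theorem 2 shows that no finite strengthening can be exact in general.

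The closest earlier lower bounds are of three kinds.

- Scheiderer [18] found the first convex semialgebraic sets with no exact lift, including cones of nonnegative polynomials. Hyperbolicity cones with no exact lift appear in [16]. Such results give no growth rate in $1/\varepsilon$.
- Lee, Raghavendra and Steurer [15] proved a bound of $2^{n^{\Omega(1)}}$ for quadratics on the Boolean cube, and Harrow, Natarajan and Wu [12] used their method to obtain quasi-polynomial bounds for separable states. The cube is defined by $n$ quadratic constraints rather than three, and bounds derived from it stay bounded as $\varepsilon\to0$ in fixed dimension.
- The approximation bounds of [9, 19] concern polyhedral lifts or lifts with small blocks.

Our proof averages the factorization supplied by a lift over random families of objectives and of points. This yields two positive semidefinite matrix functions, each of *one* variable, whose trace product is nearly a rescaled Motzkin polynomial. Averaging makes both functions exponentially close to polynomials. The matrix Fejér–Riesz theorem then makes their trace product nearly a sum of squares, which is impossible.

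Several ingredients have precedents. The local sum-of-squares obstruction is due to Scheiderer [18], and our proof of Theorem 2 follows his approach. Comparing an arbitrary lift with low-degree squares is the theme of [15], and Stengle [20] used polynomial inequalities to bound the degrees of such squares. Smoothing by averaging over subspheres and subgroups appears in Klartag and Regev [13] and in Lafforgue [14].

Section 2 collects the tools and proves Theorem 2. Section 3 proves Theorem 1 and Corollary 1, using a smoothing result whose proof occupies Section 4.

## 2 Proofs of Preliminary Results and of Theorem 2

The first proposition is the factorization theorem of [11], with a normalization in the spirit of [5]. We prove it in the form that we need.

**Proposition 1** *Let $\mathcal C$ be a cone of nonnegative polynomial functions on a compact semialgebraic set $\mathbb T$, with a lift of size $N$. There are semialgebraic maps $A:\mathcal C\to\mathbb S^N_+$ and $B:\mathbb T\to\mathbb S^N_+$ with*

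$$p(x)=\operatorname{tr}A(p)B(x),\qquad\operatorname{tr}A(p)\le\max_{\mathbb T}p,\qquad\operatorname{tr}B(x)\le N.$$

**Proof:** Write $\mathcal C=\varphi(\mathcal L\cap\mathbb S^N_+)$. After passing to a face of $\mathbb S^N_+$, we may assume that $\mathcal L$ contains a positive definite matrix $X_0$. Let $A(p)$ be the preimage of $p$ in $\mathcal L\cap\mathbb S^N_+$ of least Frobenius norm.

The functional $X\mapsto\varphi(X)(x)$ is nonnegative on $\mathcal L\cap\mathbb S^N_+$. By conic duality it equals $\operatorname{tr}XB(x)$ on $\mathcal L$ for some $B(x)\succeq0$, which we also choose of least norm. Both maps are semialgebraic. The map $B$ is bounded, because $\operatorname{tr}X_0B(x)=\varphi(X_0)(x)$.

Compress all matrices to the sum of the ranges of the $B(x)$. The closed convex hull of $B(\mathbb T)$ is then compact and contains a positive definite matrix. Apply a congruence to $B$, and the dual congruence to $A$, so that $I$ maximizes the determinant on this hull. First-order optimality gives $\operatorname{tr}B(x)\le N$. Since $I$ lies in the hull, $\operatorname{tr}A(p)\le\max_{\mathbb T} p$. Finally, pad with zeros to restore the order $N$. ■

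The Motzkin polynomial

$$\psi(u,v):=1+u^4v^2+u^2v^4-3u^2v^2$$

is nonnegative but is not a sum of squares; see [7].

**Proposition 2** *There is $c_0>0$ with the following property. No $C^{30}$ map $W$ from $[-1,1]^2$ into a finite-dimensional Hilbert space satisfies $|\|W\|^2-\psi|\le c_0$ and has all its partial derivatives of order 30 bounded in norm by $c_0$.*

**Proof:** For such a map, the Taylor polynomial $W_0$ of degree 29 satisfies $\|W-W_0\|\le Cc_0$. If $c_0\le1$, it follows that $|\|W_0\|^2-\psi|\le Cc_0$ on the square. But $\|W_0\|^2$ belongs to the cone of sums of squares of degree at most 58. This cone is closed and omits $\psi$, so small $c_0$ gives a contradiction. ■

**Proposition 3** *Let $P,Q$ be real symmetric matrix polynomials of degree at most $m$, where $m\ge1$, that are positive semidefinite on $[-r,r]$. Suppose that $\operatorname{tr}P(s)Q(t)\le2$ on $[-r,r]^2$, and let $0<\delta\le r/2$. Then*

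$$\operatorname{tr}P(\delta u)Q(\delta v)=\|W(u,v)\|_F^2\quad\text{on }[-1,1]^2,$$

*where $W$ is smooth and its partial derivatives of order 30 have Frobenius norm at most $C(m\delta/r)^{30}$. The constant does not depend on the order of the matrices.*

**Proof:** The matrix Fejér–Riesz theorem [17] states that a positive semidefinite matrix trigonometric polynomial of degree at most $m$ equals $R(\phi)^*R(\phi)$ for some $R(\phi)=\sum_{l=0}^mR_le^{il\phi}$. Write $P(r\sin\phi)=R(\phi)^*R(\phi)$ and $Q(r\sin\chi)=S(\chi)^*S(\chi)$. Then

$$\|R(\phi)S(\chi)^*\|_F^2=\operatorname{tr}P(r\sin\phi)Q(r\sin\chi)\le2$$

for all $\phi,\chi$. Apply Bernstein's inequality to the inner products of $RS^*$ with fixed unit vectors. It bounds the derivatives of $RS^*$ of order $l$ by $\sqrt2\,m^l$.

Now substitute $\phi=\arcsin(\delta u/r)$ and $\chi=\arcsin(\delta v/r)$. For $1\le l\le30$, the derivatives of order $l$ of these functions are at most $C(\delta/r)^l$ in absolute value. The chain rule finishes the proof. ■

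We next encode $\psi$ by three quadratic forms on $\mathbb R^6$. They are a rewriting of the Choi–Lam quartic [7]:

$$h_1(y)=y_2^2-y_1y_3,\qquad h_2(y)=y_5y_6-y_3y_4,$$

$$f_\delta(y)=\delta^6y_1^2+y_4^2+y_5^2+\delta^2y_6^2-4\delta^2y_2y_4 .$$

Direct substitution gives

$$f_\delta(1,t,t^2,s^2t,st^2,st)=\delta^6\psi(s/\delta,t/\delta).\tag{1}$$

**Proposition 4** *For $0<\delta\le1$ and all $y$, we have $f_\delta(y)\ge-4|y_4|\sqrt{\max\{h_1(y),0\}}-2|h_2(y)|$.*

**Proof:** The arithmetic-geometric mean inequality gives

$$\begin{aligned}\delta^6y_1^2+y_4^2+y_5^2+\delta^2y_6^2&\ge2\delta^3|y_1y_4|+2\delta|y_5y_6|\\&\ge2\delta|y_4|(\delta^2|y_1|+|y_3|)-2|h_2|\\&\ge4\delta^2|y_4|\sqrt{|y_1y_3|}-2|h_2| .\end{aligned}$$

Combine this with $|y_2|\le\sqrt{|y_1y_3|}+\sqrt{\max\{h_1,0\}}$. ■

The set $\Omega_{k,n}$ contains $(\mathbb B^n)^k$, and hence the product of spheres $\mathbb T_{k,n}:=(S^{n-1})^k$. For $x\in\Omega_{k,n}$, let $\sigma_i\ge0$ be the slack in the $i$th constraint and put $\sigma=k-\|x\|^2$. Then $\sum_i\sigma_i=(k+1)\sigma$ and $\|x_i\|^2-1=\sigma-\sigma_i$. Consequently

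$$\operatorname{dist}(x,\mathbb T_{k,n})\le\sum_i\big|\|x_i\|^2-1\big|\le k^2(k-\|x\|^2)\qquad(x\in\Omega_{k,n}).\tag{2}$$

**Proof of Theorem 2:** Let $\mathcal C$ be the cone of nonnegative quadratic functions on $S^4\times S^5\subset\mathbb T_{2,n}$. Each member of $\mathcal C$ extends to a nonnegative quadratic on $\Omega_{2,n}$, in two steps. First add a multiple of $2-\|x_1\|^2-\|x_2\|^2$ on $\mathbb R^5\times\mathbb R^6$ to make it nonnegative on $\mathbb B^5\times\mathbb B^6$. Viewed as a function of $2n$ variables, the result is nonnegative on $\mathbb T_{2,n}$. Then add a multiple of $2-\|x\|^2$, using (2).

So $\mathcal C$ is a linear image of each cone in the theorem. Suppose that $\mathcal C$ has a lift, and take $A,B$ from Proposition 1.

Write $x_1=(z,y_2,y_4,y_5,y_6)\in\mathbb R^5$, and put $y_1=(1+z)/2$ and $y_3=2(1-z)$. On $S^4$ we have $h_1(y)\le0$. The quadratic $\frac12(1+\|x_1\|^2)+\frac14h_2(y)$ has a positive definite homogenization, so it equals $\|\Lambda(x_1)\|^2$ for an affine map $\Lambda:\mathbb R^5\to\mathbb R^6$. On $S^4\times S^5$ it follows that $|h_2(y)|\le C\|x_2-\Lambda(x_1)\|$. By Proposition 4, a suitable constant $C$ makes

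$$p_\delta:=f_\delta(y)+\delta^{-7}\|x_2-\Lambda(x_1)\|^2+C\delta^7$$

a member of $\mathcal C$ for all $0<\delta\le1$. Its maximum is $O(\delta^{-7})$.

Define a surface $x(s,t)$, independent of $\delta$, by

$$y_2=t,\quad y_4=s^2t,\quad y_5=sy_3,\quad y_6=st,\quad\|x_1\|=1,\quad x_2=\Lambda(x_1).$$

The implicit function theorem determines $z$ analytically near $(s,t,z)=(0,0,1)$. On this surface $h_2=0$, so it lies in $S^4\times S^5$. For $|s|,|t|\le\delta$ we have $y_3=t^2+O(\delta^4)$ and $y_1=1+O(\delta^2)$. By (1),

$$p_\delta(x(\delta u,\delta v))=\delta^6\psi(u,v)+O(\delta^7)\quad\text{on }[-1,1]^2 .$$

The semialgebraic map $B^{1/2}$ is $C^{30}$ on a dense open subset of $S^4\times S^5$. Rotations of the two spheres act transitively and preserve $\mathcal C$. By rotating $p_\delta$ and the surface together, we may assume that $x(0,0)$ lies in that subset. Then

$$W(u,v):=\delta^{-3}A(p_\delta)^{1/2}B(x(\delta u,\delta v))^{1/2}$$

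satisfies $\|W\|_F^2=\psi+O(\delta)$, and its derivatives of order 30 are $O(\delta^{30-3-7/2})$. For small $\delta$ this contradicts Proposition 2. ■

## 3 A Lower Bound for Three Cones

From now on $\mathbb T=\mathbb T_{3,n}$. Let $\mathcal Q(n,\varepsilon)$ be the set of quadratic forms on $(\mathbb R^n)^3$ whose symmetric matrices have norm at most $1/3$ and whose values on $\mathbb T$ are at least $\varepsilon$. On the ball of radius $\sqrt3$, these forms are bounded by 1 and are 2-Lipschitz. All our size bounds follow from the next theorem.

**Theorem 3** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon\le n^{-300}$. If a cone of nonnegative polynomial functions on $\mathbb T$ contains the restrictions of all forms in $\mathcal Q(n,\varepsilon)$, then each of its lifts has size at least $(1/\varepsilon)^{cn}$.*

### 3.1 A Quadratic Form and Two Curves

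Put $m=\lfloor(n-9)/2\rfloor$ and $\ell=m+9$. Split the coordinates as

$$\mathbb R^n=\mathbb R^9\oplus V_1\oplus V_2\oplus V_0,\qquad\dim V_1=\dim V_2=m,\quad\dim V_0\le1 .$$

For $i=1,2$, let $L_i$ be the positive definite matrix with $\|L_iz\|^2=\|z\|^2+h_i(z_1,\dots,z_6)$, and let $L_3=I$. The eigenvalues of the forms $h_i$ lie in $[-1/2,1]$, so $L_i$ exists and $\|L_i\|\le\sqrt2$. Each $L_i$ is the identity outside the first six coordinates.

For $x\in(\mathbb R^n)^3$, let $y$ consist of the first six coordinates of $x_3$, and put

$$\Delta^2=\|x_1-L_1x_3\|^2+\|x_2-L_2x_3\|^2 .$$

On $\mathbb T$ we have $|h_i(y)|=\big|\|L_ix_3\|^2-\|x_i\|^2\big|\le3\Delta$, and $\Delta\le C$. Proposition 4 therefore gives, on $\mathbb T$,

$$f_\delta(y)+\delta^{-21}\Delta^2\ \ge\ \delta^{-21}\Delta^2-C\sqrt\Delta\ \ge\ -C\delta^7 .$$

So there are absolute constants $C_1,C_2$ such that, for all $0<\delta\le1$,

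$$p(x):=\frac{\delta^{21}}{C_2}\Big(f_\delta(y)+\delta^{-21}\Delta^2+C_1\delta^7\|x\|^2\Big)\ \in\ \mathcal Q(n,\delta^{28}/C_2).\tag{3}$$

The form $p$ is unchanged when one rotation fixing the first six coordinates is applied to all three blocks.

Let $\eta=1/10$. For $s$ near 0, define a $6\times3$ matrix $\alpha(s)$ and a $9\times3$ matrix $\Gamma(s)$ by

$$\alpha(s)(b_0,b_1,b_2)=(b_0,\,b_1,\,b_2,\,s^2b_1,\,sb_2,\,sb_1),\qquad\Gamma(s)=\begin{pmatrix}\eta\,\alpha(s)\\(I-\eta^2\alpha(s)^T\alpha(s))^{1/2}\end{pmatrix}.$$

The columns of $\Gamma(s)$ are orthonormal. The key identities are

$$h_1(\alpha(s)b)=b_1^2-b_0b_2,\qquad h_2(\alpha(s)b)=0 .\tag{4}$$

They show that the Gram matrix of $L_i\Gamma(s)$ does not depend on $s$. By the Gram–Schmidt process, there are therefore analytic curves $\kappa_i(s)\in SO(9)$ with

$$\kappa_i(0)=I,\qquad\kappa_i(s)L_i\Gamma(0)=L_i\Gamma(s).$$

Write $\kappa=(\kappa_1,\kappa_2,\kappa_3)$, and let $E_i(s)$ be the range of $L_i\Gamma(s)$. Let $H$ be the group of triples of rotations of $\mathbb R^9\oplus V_1$ whose $i$th member fixes $E_i(0)$ pointwise. Rotations of a subspace are always extended by the identity.

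Next put $b(t)=\eta(1,t,t^2)$. For unit vectors $\omega\in V_2$, define $x(t,\omega)$ by

$$x_i(t,\omega)=L_i\Gamma(0)b(t)+\sqrt{1-\|b(t)\|^2}\;\omega\qquad(i=1,2,3).$$

By (4), $x(t,\omega)\in\mathbb T$. All these curves are defined on an interval $[-s_0,s_0]$ that depends on neither $n$ nor $\delta$.

**Proposition 5** *Let $\gamma=\eta^4\delta^{27}/C_2$. For all $h\in H$, all unit $\omega\in V_2$ and all $|s|,|t|\le s_0$,*

$$p\big(\kappa(s)\,h\,x(t,\omega)\big)=\gamma\big(\psi(s/\delta,t/\delta)+3C_1\eta^{-4}\delta\big).$$

**Proof:** The element $h$ fixes $x(t,\omega)$. The $i$th block of $\kappa(s)x(t,\omega)$ is

$$L_i\big(\Gamma(s)b(t)+\sqrt{1-\|b(t)\|^2}\,\omega\big).$$

At this point $\Delta=0$ and $y=\eta^2(1,t,t^2,s^2t,st^2,st)$. Apply (1) and (3). ■

### 3.2 Averaging a Factorization

For $U\in SO(n)^3$ write $U\cdot p=p\circ U^{-1}$. Given matrix-valued maps $A$ on the orbit of $p$ and $B$ on $\mathbb T$, define

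$$\bar A_U(s)=\int_HA\big(Uh\kappa(s)^{-1}\cdot p\big)\,dh,\qquad\bar B_U(t)=\int B\big(Ux(t,\omega)\big)\,d\omega .$$

Both integrals use invariant probability measures. The following result is proved in Section 4. It assumes no continuity of $A$ or $B$.

**Proposition 6** *Let $\ell$ exceed a suitable absolute constant, let $J\ge\ell^2$ be an integer, and put $\vartheta=J^{-\ell/400}$. Let $A,B$ be Borel maps into real symmetric matrices with $\|A\|_F\le1$ and $\|B\|_F\le N$. Then there are $U\in SO(n)^3$ and real symmetric matrix polynomials $P_0,Q_0$ of degree at most $m$ such that*

$$\|\bar A_U(s)-P_0(s)\|_F\le\vartheta,\qquad\|\bar B_U(t)-Q_0(t)\|_F\le N\vartheta$$

*for almost all $s,t\in[-J^{-2},J^{-2}]$.*

**Proof of Theorem 3:** Put $\delta=(C_2\varepsilon)^{1/28}$, $J=\lfloor\delta^{-1/5}\rfloor$ and $r=J^{-2}$. For large $n$, the assumption $\varepsilon\le n^{-300}$ makes $\delta$ as small as we wish and gives $J\ge\ell^2$. In particular $\delta\le r/2$, and

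$$m\delta/r\le J^{5/2}\delta\le\delta^{1/2}.$$

Suppose that the cone has a lift of size $N$ with $N\vartheta\le\delta^{28}$. By (3), it contains the whole orbit of $p$. Take $A,B$ from Proposition 1, and then $U,P_0,Q_0$ from Proposition 6. The averages are positive semidefinite, with $\operatorname{tr}\bar A_U\le1$ and $\operatorname{tr}\bar B_U\le N$. Their trace product is an average of values of $p$ on $\mathbb T$, so Proposition 5 gives

$$\operatorname{tr}\bar A_U(s)\bar B_U(t)=\gamma\big(\psi(s/\delta,t/\delta)+3C_1\eta^{-4}\delta\big)\le1 .$$

Set $P=P_0+\vartheta I$ and $Q=Q_0+N\vartheta I$. Almost everywhere on $[-r,r]$,

$$0\preceq P-\bar A_U\preceq2\vartheta I,\qquad0\preceq Q-\bar B_U\preceq2N\vartheta I .$$

Hence, almost everywhere on $[-r,r]^2$,

$$0\le\operatorname{tr}P(s)Q(t)-\operatorname{tr}\bar A_U(s)\bar B_U(t)\le4N\vartheta+4N^2\vartheta^2\le8\delta^{28}.$$

Both traces are continuous, so this holds everywhere on the square. Likewise $P,Q\succeq0$ on all of $[-r,r]$.

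Proposition 3 now supplies a map $W$. Since $\gamma=\eta^4\delta^{27}/C_2$, the map $W/\sqrt\gamma$ has squared norm within $C\delta$ of $\psi$ on $[-1,1]^2$. Its derivatives of order 30 are at most $C\delta^{15-27/2}$. This contradicts Proposition 2.

We conclude that $N>\delta^{28}J^{\ell/400}$. For large $n$ we have $J\ge\varepsilon^{-1/150}$. Since $\delta^{28}=C_2\varepsilon$ and $\ell\ge n/2$, the theorem follows. ■

### 3.3 Proofs of Theorem 1 and Corollary 1

We begin with the grid bound.

**Proposition 7** *If $\Omega\subset\mathbb R^\nu$ is an origin-symmetric convex body and $0<\varepsilon<1$, then $\mathrm{xc}_d(\Omega,\varepsilon)\le(C_d/\varepsilon)^\nu$.*

**Proof:** Use the norm whose unit ball is $\Omega$. A polynomial $p$ of degree at most $d$ is Lipschitz on $\Omega$ with constant $K_d\max_\Omega|p|$, where $K_d$ depends only on $d$. To see this, bound its homogeneous parts by restricting to lines through the origin, and then polarize.

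Let $Z$ be an $\varepsilon/(2K_d)$-net of $\Omega$ with at most $(1+4K_d/\varepsilon)^\nu$ points. Consider the cone of polynomials $p$ for which some $\mu$ satisfies

$$\varepsilon\mu\le p(z)\le\mu\qquad(z\in Z).$$

It contains $\mathcal N_d(\Omega,\varepsilon)$. For its members, the Lipschitz bound first gives $\max_\Omega|p|\le2\mu$, and then gives $p\ge0$ on $\Omega$. The $2|Z|$ slacks determine $(p,\mu)$ linearly, so they form a diagonal lift. ■

For the lower bounds, note that composition with a polynomial map $\mathbb T\to\Omega$ is a linear operation on polynomials. It preserves nonnegativity and does not increase the size of a lift. So it suffices to obtain a positive multiple of each $p\in\mathcal Q(n,\varepsilon)$ in this way.

**Proof of Theorem 1:** Let $p\in\mathcal Q(n,\varepsilon)$. By (2), the quadratic $p+18(3-\|x\|^2)$ has values in $[\varepsilon,55]$ on $\Omega_{3,n}$, and it agrees with $p$ on $\mathbb T$. Theorem 3 gives $\mathrm{xc}_2(\Omega_{3,n},\varepsilon/55)\ge(1/\varepsilon)^{cn}$. The same argument applies to the product of three balls, which lies between $\mathbb T$ and $\Omega_{3,n}$. Adjust the constants and use Proposition 7. ■

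**Proof of Corollary 1:** We may assume that $\Omega$ is a ball. Let $\nu$ be large, $k=\lfloor\nu/3\rfloor$, $\varepsilon\le\nu^{-300}$ and $p\in\mathcal Q(k,\varepsilon)$. For $\xi=(x,x')\in\mathbb R^{3k}\times\mathbb R^{\nu-3k}$, define the quartic form

$$q(\xi)=\tfrac13\|x\|^2p(x)+\frac2\varepsilon\sum_{i=1}^3\Big(\|x_i\|^2-\tfrac13\|x\|^2\Big)^2+\|x'\|^4 .$$

It agrees with $p$ on $\mathbb T_{3,k}\times\{0\}$. If $\|x\|^2=3$ and $\sigma=\operatorname{dist}(x,\mathbb T_{3,k})$, then

$$13/\varepsilon\ge q(x,0)\ge\varepsilon-2\sigma+2\sigma^2/\varepsilon\ge\varepsilon/2 .$$

By homogeneity, $q$ has values in $[\varepsilon/4,13/\varepsilon]$ on the sphere $\|\xi\|^2=3$. The same is then true of $q+9-\|\xi\|^4$ on the ball $\|\xi\|^2\le3$. Theorem 3 therefore bounds the size of lifts of accuracy $\varepsilon':=\varepsilon^2/52$ from below by $(1/\varepsilon)^{ck}$. Taking $\nu=n$ and adjusting constants proves (iii) and the lower bound in (i). The upper bound in (i) is Proposition 7.

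For (ii), rescale $q$ to have values in $[\varepsilon',1]$ on $S^{\nu-1}$. Write $q(\xi)=\langle\xi\otimes\xi,\Theta(\xi\otimes\xi)\rangle$, where $\Theta$ is the symmetric tensor of $q$ viewed as a matrix. By polarization its entries are bounded, so $\|\Theta\|\le K:=C\nu^2$. Put $a=\varepsilon'/K^2$, and define a cubic on $\mathbb R^\nu\times\mathbb R^{\nu^2}$ by

$$\tilde q(\xi,w)=1-\tfrac{3\sqrt3}2\big\langle w,(I-a\Theta)(\xi\otimes\xi)\big\rangle .$$

We have

$$\|(I-a\Theta)(\xi\otimes\xi)\|^2\le(1-2a\varepsilon'+a^2K^2)\|\xi\|^4=(1-a\varepsilon')\|\xi\|^4 .$$

Also $\|w\|\|\xi\|^2\le2/(3\sqrt3)$ on the unit ball. Hence $\tilde q$ has values in $[a\varepsilon'/2,2]$ there. For unit $\xi$,

$$\tilde q\big(\sqrt{2/3}\,\xi,\ \sqrt{1/3}\,\xi\otimes\xi\big)=a\,q(\xi).$$

Since $a\varepsilon'/4\ge\varepsilon^5$ for large $\nu$, Theorem 3 gives $\mathrm{xc}_3(\mathbb B^n,\varepsilon^5)\ge(1/\varepsilon)^{ck}$ whenever $\nu+\nu^2\le n$. Take the largest such $\nu$. ■

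**Remark 3 What is not settled.** The constants are not optimized. The size bounds say nothing for small $n$, or for $\varepsilon$ independent of $n$. We do not determine the size of approximate lifts for two ellipsoids, or the correct exponent for cubics.

## 4 Proof of Proposition 6

Both averages in Section 3.2 involve two subgroups of $SO(\ell)^3$. One applies the same rotation to all three blocks. The other rotates the blocks independently, fixing a few vectors in each. We show that a function of high frequency that is invariant under one subgroup has a very small average over the other. Throughout, $\ell$ is larger than a suitable absolute constant.

### 4.1 Facts about the Rotation Group

We use the following standard facts; see [10] for (a)–(c) and [8, Chapter 7] for (d). Let $\pi$ be an irreducible unitary representation of $SO(\ell)$ with highest weight $\lambda=(\lambda_1,\lambda_2,\dots)$. We call $j=\lambda_1$ its *level*.

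(a) The generator of a coordinate-plane rotation acts in $\pi$ with norm at most $j$. Hence $\|d\pi(Y)\|\le Cj\|Y\|$ for every skew matrix $Y$ supported on ten coordinates.

(b) The restriction of $\pi$ to $SO(\ell-1)$ is multiplicity-free, and the highest weights that occur interlace $\lambda$.

(c) $\dim\pi=\prod_\zeta\big(1+\langle\lambda,\zeta\rangle/\langle\rho,\zeta\rangle\big)$. The product is over the positive roots, and $\rho_i=\ell/2-i$.

(d) If $a\ge b$ and $a+b\le\ell$, the top $a\times b$ block $T$ of a uniformly random orthonormal $b$-frame in $\mathbb R^\ell$ has density proportional to $\det(I-T^TT)^{(\ell-a-b-1)/2}$ on $\{\|T\|<1\}$.

### 4.2 The Angle between Two Spaces of Invariants

In this subsection $(a,b)$ is $(6,3)$ or $(9,1)$, and $SO(\ell-a)$ acts on the last $\ell-a$ coordinates. Call a $b$-dimensional subspace $E\subset\mathbb R^\ell$ *transversal* if the projection onto the first $a$ coordinates has norm at most $1/3$ on $E$. Let $\Pi_E$ be the orthogonal projector, in the space of $\pi$, onto the vectors invariant under the pointwise stabilizer of $E$. For a frame $F$, we write $\Pi_F$ for the projector associated with its span.

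**Lemma 1** *Suppose that $\pi$ has level $j\ge\ell^2$ and that $E$ is transversal. If $R$ is uniform in $SO(\ell-a)$, then $\|\mathbb E_R\Pi_{RE}\|\le j^{-\ell/80}$.*

**Proof:** Assume $\Pi_E\ne0$, and apply fact (b) $b$ times. Reaching the trivial representation in at most three steps forces $\lambda_i=0$ for $i>3$. The intermediate weights have at most three free entries in total, each in $\{0,\dots,j\}$. Hence $\operatorname{rank}\Pi_E\le(j+1)^3$.

In (c), every factor is at least 1. Each root $e_1\pm e_i$ with $i>3$ contributes at least $j/\ell\ge\sqrt j$, and there are at least $\ell-7$ such roots. So $\dim\pi\ge j^{(\ell-7)/2}$. For a uniformly random $b$-frame $F$, Schur's lemma now gives

$$\mathbb E_F\Pi_F=\frac{\operatorname{rank}\Pi_E}{\dim\pi}\,I\preceq j^{-\ell/3}I .\tag{5}$$

Fix a unit vector $v$. For an $a\times b$ matrix $T$ with $\|T\|<1$, put

$$F(T)=\begin{pmatrix}T\\(I-T^TT)^{1/2}\\0\end{pmatrix},\qquad\phi(T)=\mathbb E_R\|\Pi_{RF(T)}v\|^2\in[0,1].$$

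Conditionally on its top block $T$, a uniform frame is distributed as $RF(T)$. The normalizing integral in (d) is at most $2^{ab}\le2^{18}$. So the density of $T$ is at least $2^{-18}(3/4)^{3\ell/2}\ge2^{-18-\ell}$ on $\{\|T\|\le1/2\}$. By (5),

$$\int_{\|T\|\le1/2}\phi(T)\,dT\le2^{18+\ell}j^{-\ell/3}\le j^{-\ell/4}.\tag{6}$$

We have $F(T)=O(T)F(0)$, where

$$O(T)=\begin{pmatrix}(I-TT^T)^{1/2}&T\\-T^T&(I-T^TT)^{1/2}\end{pmatrix}\in SO(a+b).$$

Thus $\phi(T)=\mathbb E_R\|\Pi_{F(0)}\pi(O(T))^{-1}\pi(R)^{-1}v\|^2$. By (a), $\phi$ is $Cj$-Lipschitz on $\{\|T\|\le1/2\}$.

Let $T_0$ be the top block of an orthonormal frame of $E$. Then $\|T_0\|\le1/3$ and $\phi(T_0)=\langle v,\mathbb E_R\Pi_{RE}\,v\rangle$. On a ball of radius $\phi(T_0)/(Cj)$ about $T_0$, which lies inside the domain of (6), we have $\phi\ge\phi(T_0)/2$. Since $ab\le18$, (6) yields

$$\phi(T_0)^{19}\le(Cj)^{18}j^{-\ell/4}.$$

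For large $\ell$ this gives $\phi(T_0)\le j^{-\ell/80}$. ■

A unitary representation of $SO(\ell)^3$ is an orthogonal sum of irreducible representations $\pi_1\otimes\pi_2\otimes\pi_3$. Its *level $j$ subspace* is the sum of those for which the largest of the three levels is $j$. For a closed subgroup $K$, let $\mathsf P_K$ denote averaging over $K$. This is the orthogonal projector onto the $K$-invariant vectors.

**Lemma 2** *Let $D=\{(R,R,R):R\in SO(\ell-a)\}$, and let $K$ be the product of the pointwise stabilizers of three transversal subspaces $E_1,E_2,E_3$. On the level $j$ subspace, for $j\ge\ell^2$,*

$$\|\mathsf P_K\mathsf P_D\|=\|\mathsf P_D\mathsf P_K\|\le j^{-\ell/160}.$$

**Proof:** The two operators are adjoints, and it suffices to treat one product $\pi_1\otimes\pi_2\otimes\pi_3$. Say that $\pi_1$ has level $j$. Then $\mathsf P_K\preceq\Pi_{E_1}\otimes I\otimes I$. For a $D$-invariant unit vector $v$, invariance and Lemma 1 give

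$$\|\mathsf P_Kv\|^2\le\langle v,(\Pi_{E_1}\otimes I\otimes I)v\rangle=\langle v,(\mathbb E_R\Pi_{RE_1}\otimes I\otimes I)v\rangle\le j^{-\ell/80}.\qquad■$$

### 4.3 Approximating the Averages by Polynomials

Let $\mathcal H$ be the Hilbert space of complex matrix-valued functions on $SO(n)^3$, with norm $\|\Phi\|_{\mathcal H}^2=\mathbb E_U\|\Phi(U)\|_F^2$. The group acts unitarily on $\mathcal H$ by $(\mathcal R(k)\Phi)(U)=\Phi(Uk)$. We write each average, as a function of $U$, in the form

$$w(s)=\mathsf P\,\mathcal R(k(s))\,\Phi,\qquad\|\Phi\|_{\mathcal H}\le1 .\tag{7}$$

**The average of $A$.** Let $SO(\ell)^3$ act on $\mathbb R^9\oplus V_1$ in each block, and take $(a,b)=(6,3)$. Then $\bar A$ has the form (7) with

$$\Phi(U)=A(U\cdot p),\qquad k(s)=\kappa(s)^{-1},\qquad\mathsf P=\mathsf P_H .$$

The function $\Phi$ is $D$-invariant, because $p$ is. Moreover $\mathsf P_H\mathcal R(k(s))=\mathcal R(k(s))\mathsf P_K$, where $K=\kappa(s)H\kappa(s)^{-1}$ is the product of the stabilizers of the $E_i(s)$. These subspaces are transversal for small $s$. Indeed, on $E_i(0)$ the projection onto the first six coordinates has norm at most $\sqrt2\eta/\sqrt{1-\eta^2}<1/3$.

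**The average of $B$.** Let $SO(\ell)^3$ act on $\mathbb R^9\oplus V_2$ in each block, and take $(a,b)=(9,1)$. Let $\omega_0$ be the first basis vector of $V_2$. Choose an analytic curve $k(t)\in SO(10)^3$ with $k(0)=I$ and $k(t)x(0,\omega_0)=x(t,\omega_0)$. Then $\bar B/N$ has the form (7) with

$$\Phi(U)=B(Ux(0,\omega_0))/N,\qquad\mathsf P=\mathsf P_D .$$

Here $\mathcal R(k(t))\Phi$ is invariant under the product $K$ of the stabilizers of the vectors $x_i(t,\omega_0)$. These vectors span transversal lines, because $\|b(t)\|<1/3$ for small $t$.

**Proof of Proposition 6:** We treat both cases together, calling the parameter $s$. The curves $k$ act on at most ten coordinates of each block and do not depend on $n$ or $\delta$. So we may shrink the absolute constant $s_0$ until two things hold. First, the subspaces above are transversal for $|s|\le s_0$. Second, $k(s)=\exp Y(s)$, where $Y$ is holomorphic and bounded for $|s|\le3s_0$ and is real skew for real $s$.

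Decompose $\Phi=\sum_j\Phi_j$ by levels, and put $w_j(s)=\mathsf P\mathcal R(k(s))\Phi_j$. The level projections commute with $SO(\ell)^3$, so they preserve the invariances noted above. Lemma 2 and fact (a) give, for $j>J$ and real $|s|\le s_0$,

$$\|w_j(s)\|_{\mathcal H}\le j^{-\ell/160},\qquad\|w_j'(s)\|_{\mathcal H}\le Cj .$$

*High levels.* Any smooth vector function $z$ on $[-s_0,s_0]$ satisfies

$$\sup\|z\|^2\le\frac1{2s_0}\int\|z\|^2+2\int\|z\|\|z'\| .$$

The power series of $w_j$ converges in $\mathcal H$ for $|s|\le2s_0$, so it defines an analytic function $s\mapsto w_j(s)(U)$ for almost every $U$. Apply the inequality to this function, take expectations, and use the Cauchy–Schwarz inequality. The result is $\mathbb E_U\sup_s\|w_j(s)(U)\|_F^2\le Cj^{1-\ell/160}$. Summing the square roots gives

$$\mathbb E_U\sum_{j>J}\sup_{|s|\le s_0}\|w_j(s)(U)\|_F\le CJ^{3/2-\ell/320}.\tag{8}$$

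*Low levels.* Put $w_{\le J}=\sum_{j\le J}w_j$. On the levels up to $J$, the operator $\mathcal R(k(s))=\exp d\mathcal R(Y(s))$ extends holomorphically in $s$. By (a), the Hermitian part of the exponent has norm at most $CJ|\operatorname{Im}s|$. Hence $\|w_{\le J}(s)\|_{\mathcal H}\le C$ on the disc $|s|\le1/J$.

By Cauchy's estimate, the Taylor coefficient of $w_{\le J}$ of order $l$ has norm at most $CJ^l$. Its Taylor polynomial $\tilde w$ of degree $m$ therefore satisfies

$$\mathbb E_U\sup_{|s|\le J^{-2}}\|w_{\le J}(s)(U)-\tilde w(s)(U)\|_F\le C\sum_{l>m}J^{-l}\le CJ^{-m-1}.\tag{9}$$

*Choice of $U$.* For each real $s$ we have $w(s)=\sum_jw_j(s)$ in $\mathcal H$. By (8) and Fubini's theorem, for almost every $U$ this identity holds pointwise for almost every $s$. For large $\ell$, (8) and (9) therefore give

$$\mathbb E_U\operatorname*{ess\,sup}_{|s|\le J^{-2}}\|w(s)(U)-\tilde w(s)(U)\|_F\le\vartheta/3 .$$

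By Markov's inequality, the essential supremum exceeds $\vartheta$ with probability at most $1/3$. This holds for both $\bar A$ and $\bar B/N$, so some $U$ is good for both. Take the real symmetric parts of the two Taylor polynomials at this $U$, which does not increase the errors, and multiply the second by $N$. These are $P_0$ and $Q_0$. ■
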